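# THE BREAKDOWN POINT OF THE MINIMUM K-DIVERGENCE ESTIMATOR: FROM PARZEN TO PERRON WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimum $\mathcal K$-divergence estimator (MKDE) weights the log-likelihood by a Parzen estimate of the data density. In this paper we ask how many outliers it withstands, and what is gained by applying Parzen's estimator repeatedly to the reweighted data. We answer both questions for the Gaussian kernel. After any fixed number of rounds, with the bandwidth in a fixed compact interval, two outliers cause breakdown. This holds in every spherical unimodal location model with a positive continuous density, and in Gaussian mixtures with an unknown common covariance. In the limit, the weights form the Perron vector of the kernel matrix. These weights reject all distant outliers if and only if the number of outliers is below the largest eigenvalue of the clean kernel matrix. In exponential families with continuous statistics of at most exponential growth, the limiting estimator requires one eigenvector and one concave maximization. Under a simple bandwidth rule, its natural parameter stays bounded at every contamination ratio below $1/2$, while its efficiency can be set arbitrarily close to one. For Gaussian mixtures of known order with a common covariance, its maximum bias is linear in small contamination ratios.

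***Index Terms—*** Breakdown point, divergences, Perron eigenvector, robust statistics.

## 1. INTRODUCTION

Robust alternatives to the maximum likelihood estimator (MLE) are commonly judged by two measures. The influence function [4] describes the effect of infinitesimal contamination. The breakdown point [5] is the smallest contamination ratio that can drive the estimate out of every compact set. A bounded influence function does not guarantee a positive breakdown point.

The breakdown points of several minimum divergence estimators have been studied. For multivariate location and covariance, the minimum Hellinger distance estimator attains at least $1/4$ [6], but it needs a consistent density estimate. The $\beta$- and $\gamma$-divergences [7], [8] use density powers instead. In the normal location-scale model, the minimum $\beta$-divergence estimator (M$\beta$DE) has breakdown point $\beta(1+\beta)^{-3/2}$ [7], which vanishes as its efficiency tends to one. Breakdown bounds and efficiency trade-offs for larger classes built on density powers are given in [9], [10]. Other constructions rely on a non-convex pilot fit [11], [12] or on data depth [13]. In Gaussian mixture models (GMMs) of fixed order, one outlier breaks the MLE [14].

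Sorek and Todros [1], [2] introduced the $\mathcal K$-divergence, which needs neither density powers nor a consistent density estimate. Its objective has a closed form for GMMs, a property exploited further in [3]. In [1], the robustness of the MKDE is established through its influence function. To our knowledge, its breakdown point has not been determined.

The construction also raises a second question. The Parzen estimate that supplies the weights is itself computed from contaminated data. It is natural to recompute it from the reweighted data, and to repeat. Does this help?

**Main contribution:** The weight of [1] is the first step of a power iteration. For the Gaussian kernel, we show that every finite step behaves very differently from the limit.

After any fixed number of steps, two outliers cause breakdown in the location and mixture models named in the abstract, for every bandwidth in a fixed compact interval (Theorem 4). This covers the MKDE with the model and bandwidth rule of [1].

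The limiting weights have a sharp threshold that does not depend on the model (Theorem 5). Let $\lambda$ be the top eigenvalue of the kernel operator of the clean distribution. Below the contamination ratio $\lambda/(1+\lambda)$, the largest weight that any contamination can produce at a distance of $d$ bandwidths is $\exp\{-(1+o(1))d\sqrt{2\log d}\}$. At or above that ratio, it does not decay.

We call the limiting estimator the Perron MKDE (P-MKDE). For a spherical normal model with unknown mean and variance, its breakdown point is exactly $\lambda/(1+\lambda)$. In exponential families with continuous statistics of at most exponential growth, this is a lower bound on the breakdown point of the natural parameter (Theorem 6). A bandwidth rule raises both values to $1/2$, with efficiency as close to one as desired (Theorems 3 and 8). For example, at 94% efficiency for a normal mean, the breakdown point is $1/2$, against $0.18$ for the M$\beta$DE. For GMMs of known order with a common covariance, and for Student location models, we prove a positive breakdown point and find the maximum bias to first order (Theorem 7).

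Several ingredients come from earlier work. Weighted likelihoods with a normalizing term appear in [15]. Leading eigenvectors of kernel matrices are used to extract a dominant cluster in [16], [17] and to fit Gaussian mixtures in [18]. The tail bound of [17] makes eigenfunctions small where data are sparse, whereas we need decay on arbitrary outlying clusters. We obtain it by adapting the exponential weighting method of Combes and Thomas [19] and Agmon [20]. Our threshold is a spectral analogue of Huber's formula for redescending location estimators [21].

All proofs are given in Section 7.

## 2. THE ITERATED $\mathcal K$-DIVERGENCE

In this section, we define the iterated weights and their limit. Let $\phi(\cdot;\mu,\Sigma)$ denote the normal density on $\mathbb R^p$. We use the kernel $K_h\triangleq\phi(\cdot;0,h^2I)$ and its unit-height version $k_h(r)\triangleq\exp(-\|r\|^2/2h^2)$. For a finite measure $G$, let

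$$(T_Gu)(r)\triangleq\int k_h(r-y)\,u(y)\,G(dy).\tag{1}$$

This operator is compact and positive semidefinite on $L^2(G)$. We denote its largest eigenvalue by $\lambda_h(G)$. For a probability distribution $G$, the weight function of order $j$ is

$$\psi_{G,j}\triangleq\frac{T_G^j1}{\int T_G^j1\,dG},\qquad j=1,2,\ldots\tag{2}$$

The weight of [1] is $\psi_{G,1}$. Each $\psi_{G,j+1}$ is proportional to the convolution of $K_h$ with the reweighted distribution $\psi_{G,j}G$.

Since $k_h>0$, the top eigenvalue is simple and has a positive eigenfunction [22, Thm. XIII.43]. By orthogonality, no other eigenvalue has one. Hence there is a unique positive function $\psi_G\equiv\psi_{G,\infty}$, the *Perron weight*, such that

$$\lambda_h(G)\,\psi_G=T_G\psi_G\ \text{ on }\mathbb R^p,\qquad\int\psi_G\,dG=1.\tag{3}$$

The reweighted distribution and its smoothed density are

$$\nu_G\triangleq\psi_G\,G,\qquad\bar g_G\triangleq K_h*\nu_G=(2\pi h^2)^{-p/2}\lambda_h(G)\,\psi_G.\tag{4}$$

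For distributions $G$ and $F$ with densities $g$ and $f$, and for $1\le j\le\infty$, define

$$\mathcal K_{h,j}[G\|F]\triangleq\int\psi_{G,j}\log\frac gf\,dG+\log\int\psi_{G,j}\,dF.\tag{5}$$

The following theorem extends [1, Thm. 1] to all orders.

**Theorem 1.** *For $1\le j\le\infty$, the quantity $\mathcal K_{h,j}[G\|F]$ is non-negative, and it vanishes exactly when $G=F$. Moreover, $\psi_{G,j}\to\psi_G$ uniformly as $j\to\infty$.*

## 3. THE PERRON MINIMUM $\mathcal K$-DIVERGENCE ESTIMATOR

In this section, we construct the estimators of all orders. We then study the limiting estimator at the true model and compare the orders under contamination.

### 3.1. Derivation of the P-MKDE

Given $x_1,\ldots,x_N$, let $A$ be the matrix with entries $k_h(x_n-x_{n'})$ off the diagonal and zeros on it. Put $w^{(j)}\triangleq A^j\mathbf 1/(\mathbf 1^TA^j\mathbf 1)$. For a parametric density $f(\cdot;\theta)$, $\theta\in\Theta$, the estimator of order $j$ maximizes

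$$\mathcal J_j(\theta)\triangleq\sum_nw^{(j)}_n\log f(x_n;\theta)-\log\sum_nw^{(j-1)}_n\,(K_h*f)(x_n;\theta).\tag{6}$$

For $j=1$ this is exactly the MKDE of [1], including its leave-one-out correction.

For $N\ge3$, the vectors $w^{(j)}$ converge to the Perron vector $w$ of $A$. This is also the Perron vector of the full kernel matrix $A+I$. The P-MKDE maximizes (6) with $w$ in both sums. Equivalently, it is the value at the empirical distribution of

$$\theta(G)\in\arg\max_{\theta\in\Theta}\mathcal J(\theta;G),\qquad\mathcal J(\theta;G)\triangleq\int\log f(\cdot;\theta)\,d\nu_G-\log\int f(r;\theta)\,\bar g_G(r)\,dr.\tag{7}$$

We consider three classes of models, with true parameter $\theta_0$ and $F_0\triangleq F_{\theta_0}$.

- **(E) Exponential families.** Here $f(r;\theta)\propto\exp\{t_0(r)+\theta^Tt(r)\}$. The functions $t_0,t_1,\ldots,t_m$ are continuous and $O(e^{C\|r\|})$ for some $C$, and $1,t_1,\ldots,t_m$ are linearly independent. The normalizing constant cancels in (7), so we drop it and take $\Theta$ to be the closure of the natural parameter space. The point $\theta_0$ is interior.
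- **(M) Gaussian mixtures.** Here $f=\sum_{i=1}^L\pi_i\phi(\cdot;\mu_i,\Sigma)$ with known $L\ge1$. The weights, means and common covariance are unknown, and $\Sigma$ is either unrestricted or of the form $\sigma^2I$. No bounds are imposed on them. At $\theta_0$ the weights are positive and the means are distinct. Estimates are labeled so as to be closest to $\theta_0$. We also include the submodel of [1], in which $L=2$, $\pi_1=1/2$, $\mu_1=0$ and $\Sigma=\sigma^2I$.
- **(T) Student location models.** Here $f$ is a spherical Student density with center $\theta\in\mathbb R^p$, and with known scale and degrees of freedom.

**Remark 1.** *The vector $w$ does not depend on the model, and the objective keeps its closed form for GMMs. In class (E), the objective is concave in $\theta$.*

### 3.2. Asymptotic performance analysis

In this subsection the bandwidth may be a constant $h$. It may also be a function $h(G)$ that is weakly continuous at $F_0$, with $h(F_0)=h\in(0,\infty)$. The first result gives both strong consistency and qualitative robustness in the sense of [23].

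**Theorem 2** (Consistency)**.** *Let the model be of class (E), (M) or (T), and let $G_n\to F_0$ weakly. Then maximizers of $\mathcal J(\cdot;G_n)$ exist for large $n$, and every sequence of them converges to $\theta_0$.*

No moment condition is imposed on $G_n$. Next, let $s\triangleq\nabla_\theta\log f(\cdot;\theta_0)$, $\psi\triangleq\psi_{F_0}$ and $\zeta\triangleq s-\int\psi s\,dF_0$. Define

$$D\triangleq\int\psi\,\zeta\zeta^T\,dF_0,\qquad V\triangleq\int\psi^2\zeta\zeta^T\,dF_0.\tag{8}$$

**Theorem 3** (Asymptotic normality)**.** *Let the model be of class (E), (M) or (T), and let $\hat\theta$ be the P-MKDE of $N$ independent samples from $F_0$. Then*

$$\sqrt N(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,D^{-1}VD^{-1}).\tag{9}$$

*As $h\to\infty$, the covariance in (9) converges to the inverse Fisher information.*

### 3.3. Robustness analysis

Let $F$ be a nominal distribution, and consider

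$$G=(1-\epsilon)F+\epsilon Q,\qquad0\le\epsilon<1,\tag{10}$$

where $Q$ is arbitrary. An estimator *resists* $\epsilon$ if its objective has a maximizer for every $Q$, and all these maximizers lie in one compact subset of the parameter space. The breakdown point is the infimum of the ratios that are not resisted. Adding $M$ outliers to $N$ observations corresponds to empirical distributions $F$ and $Q$, with $\epsilon=M/(N+M)$.

We begin with the finite orders.

**Theorem 4** (Two outliers suffice)**.** *Fix $1\le j<\infty$, a compact interval $H\subset(0,\infty)$ and any sample of size $N\ge2$. Let the model be of class (M), or let $f(r;\theta)=e^{-\rho(\|r-\theta\|)}$, $\theta\in\mathbb R^p$, with $\rho:[0,\infty)\to\mathbb R$ continuous and non-decreasing. For every compact set of parameters there is a point $z$ such that, after two copies of $z$ are added to the sample, $\mathcal J_j$ has no maximizer in that set for any $h\in H$.*

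**Remark 2.** *The breakdown point of the MKDE is therefore at most $2/(N+2)$, however $h$ is selected from $H$. This is compatible with the bounded influence function found in [1]. A distant cluster of mass $\epsilon$ supports itself and retains weight of order $\epsilon^{j+1}$, which a first derivative in $\epsilon$ cannot detect. The theorem includes the univariate Cauchy location model, where the unweighted MLE has breakdown point $1/2$ [21].*

We now turn to the limit. Define

$$\epsilon^*\triangleq\frac{\lambda_h(F)}{1+\lambda_h(F)}.\tag{11}$$

**Theorem 5** (Rejection threshold)**.** *Fix $h>0$, any probability distribution $F$, and $0<\epsilon<1$. Let $G$ be given by (10).*

*(a) If $\epsilon<\epsilon^*$, then, as $d\triangleq\|r\|/h\to\infty$,*

$$\log\sup_Q\psi_G(r)=-(1+o(1))\,d\sqrt{2\log d}.\tag{12}$$

*(b) If $\epsilon\ge\epsilon^*$ and $Q$ is the point mass at $z$, then $\nu_G(\{z\})\ge\sqrt{\epsilon/2}$ for every $z$.*

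The decay in (12) is slower than that of the kernel. The worst contamination is a chain of outliers, spaced about $h\sqrt{2\log d}$ apart, that relays weight outward. The decay is nevertheless faster than any exponential, which is enough for class (E).

In that class, call $F$ *non-degenerate* if $v^Tt$ is $F$-a.s. constant only for $v=0$. Every distribution with a density is non-degenerate.

**Theorem 6** (Breakdown point)**.** *Fix $h>0$, a model of class (E) and a non-degenerate $F$.*

*(a) For every $G$ of the form (10), the maximizer in (7) exists and is unique. For fixed $\epsilon$ and $\delta>0$, it is bounded over all $Q$ that satisfy*

$$(1-\epsilon)\lambda_h(F)-\epsilon\lambda_h(Q)\ge\delta.\tag{13}$$

*In particular, the estimator of the natural parameter resists every $\epsilon<\epsilon^*$.*

*(b) Let the model be $\mathcal N(\mu,\sigma^2I)$, with parameter $(\mu,\sigma^2)\in\mathbb R^p\times(0,\infty)$. Then the P-MKDE resists every $\epsilon<\epsilon^*$. If $F$ has a finite mean, it resists no $\epsilon\ge\epsilon^*$.*

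**Remark 3.** *For a non-degenerate sample, part (b) says that $M$ added outliers can cause breakdown if and only if $M$ is at least the largest eigenvalue of the clean kernel matrix $A+I$. This accounts for both explosion and implosion of the variance. Part (a) only bounds the natural parameter. When the natural parameter space is not all of $\mathbb R^m$, it does not exclude a maximizer on the boundary.*

The next result shows that, for the Perron weights, the influence function predicts the worst case correctly.

**Theorem 7** (Maximum bias)**.** *Let the model be of class (E), (M) or (T), let the bandwidth be as in Section 3.2, and take $F=F_0$ in (10). The influence function $\mathrm{IF}\triangleq D^{-1}\psi\,\zeta$ is bounded, and*

$$\lim_{\epsilon\to0}\ \frac1\epsilon\sup_Q\|\theta(G)-\theta_0\|=\sup_r\|\mathrm{IF}(r)\|.\tag{14}$$

*In particular, the breakdown point is positive in all three classes.*

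## 4. SELECTION OF THE BANDWIDTH PARAMETER

In this section, we use the top eigenvalue to select the bandwidth. Outliers of total mass $\epsilon$ cannot by themselves produce an eigenvalue larger than $\epsilon$. This suggests widening the kernel until the eigenvalue of the observed data reaches $1/2$. Define

$$h_{1/2}(G)\triangleq\inf\{h>0:\lambda_h(G)\ge1/2\}.\tag{15}$$

Since $\lambda_h(G)$ is non-decreasing in $h$, this value can be found by bisection. Fix $\kappa\ge1$ and choose any

$$h\in[\,h_{1/2}(G),\ \kappa\,h_{1/2}(G)\,].\tag{16}$$

The rule parallels the calibration of S- and MM-estimators [11], [12], but it involves no pilot fit.

**Theorem 8** (Breakdown point one half)**.** *Let the model be of class (E), let $F$ be non-degenerate, and let $h$ satisfy (16).*

*(a) If $F$ has no atoms, the estimator of the natural parameter resists every $\epsilon<1/2$. If $F$ is the empirical distribution of $N$ distinct points, it resists $M$ added outliers whenever $M\le N-3$. Both statements also hold for $(\mu,\sigma^2)$ in the model $\mathcal N(\mu,\sigma^2I)$.*

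*(b) The choice $h(G)=\kappa h_{1/2}(G)$ is positive, finite and weakly continuous at every distribution without atoms. Hence Theorems 2, 3 and 7 apply to it, and the covariance in (9) tends to the inverse Fisher information as $\kappa\to\infty$.*

Part (a) allows any selection within (16), including minimization of an estimated variance as in [1]. For the normal model with $h=\kappa h_{1/2}$, the estimator is translation equivariant, so its breakdown point cannot exceed $1/2$ [5].

## 5. ANALYTICAL EXAMPLES

In this section, we evaluate the results for normal data. All values come from exact formulas.

**Efficiency and breakdown:** Let $F=\mathcal N(\mu,\sigma^2I)$, and define $\beta>0$ by $\beta(1+\beta)=\sigma^2/h^2$. Substitution in (3) verifies the known Gaussian eigenfunction [17]:

$$\psi_F(r)=(1+\beta)^{p/2}e^{-\beta\|r-\mu\|^2/2\sigma^2},\qquad\nu_F=\mathcal N\Big(\mu,\frac{\sigma^2}{1+\beta}I\Big),\qquad\lambda_h(F)=(1+\beta)^{-p}.\tag{17}$$

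By symmetry, $D$ and $V$ have no cross terms between $\mu$ and $\sigma^2$. Theorems 3 and 6 then give

$$\text{efficiency of }\hat\mu=\Big(\frac{1+2\beta}{(1+\beta)^2}\Big)^{1+p/2},\qquad\epsilon^*=\frac1{1+(1+\beta)^p}.\tag{18}$$

For $p=1$, the M$\beta$DE with the same $\beta$ has the same efficiency for the mean [7]. The table compares breakdown points in the location-scale model. The last column uses $h=\kappa h_{1/2}$ with $\kappa^2=2/(\beta+\beta^2)$.

| $\beta$ | Efficiency of $\hat\mu$ | M$\beta$DE [7] | P-MKDE, fixed $h$ | P-MKDE, $h=\kappa h_{1/2}$ |
|---|---|---|---|---|
| 1 | 0.650 | 0.354 | 0.333 | 0.5 |
| 0.5 | 0.838 | 0.272 | 0.400 | 0.5 |
| 0.25 | 0.941 | 0.179 | 0.444 | 0.5 |
| 0.1 | 0.988 | 0.087 | 0.476 | 0.5 |

With fixed $h$, the efficiency and breakdown point of the P-MKDE increase together. A wide kernel costs bias instead: the influence function of $\hat\mu$ has maximal norm $\sigma(1+\beta)^{1+p/2}/\sqrt{e\beta}$.

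**A majority of outliers:** If $Q$ has a density bounded by $q_{\max}$, Schur's test gives $\lambda_h(Q)\le(2\pi h^2)^{p/2}q_{\max}$. By (13), with fixed $h$, any ratio $\epsilon<1$ is tolerated when the outliers are sufficiently diffuse, wherever they lie.

**Unrestricted covariance:** The weights also yield a closed-form estimator of a full covariance matrix, to which the boundary issue of Remark 3 does not apply. Let $\hat\mu$ and $S$ be the mean and covariance of $\nu_G$, and put

$$\hat\Sigma\triangleq S+S^2/h^2.$$

Applying (17) along the principal axes shows that $(\hat\mu,\hat\Sigma)=(\mu,\Sigma)$ when $G=\mathcal N(\mu,\Sigma)$. Under (16), this pair resists every $\epsilon<1/2$ at any $F$ with a density (Section 7.4). It is a moment estimator, so Theorem 3 does not cover it.

## 6. CONCLUSION

In this paper, we determined how Gaussian-kernel Parzen reweighting responds to arbitrary outliers. In the location and mixture models considered, two outliers defeat every fixed number of rounds. The fixed point rejects distant outliers up to an exact spectral threshold. In the exponential families considered, it gives a concave estimation problem whose solution stays bounded at contamination ratios below $1/2$, with efficiency arbitrarily close to one. For mixtures we proved that the breakdown point is positive, but its exact value remains open.

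## 7. APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 7.1. Preliminaries and proof of Theorem 1

There is a Gaussian function $\chi$ such that $k_h(x-y)=\int\chi(x-r)\chi(y-r)\,dr$. Hence $T_G=PP^*$, where $P:L^2(dr)\to L^2(G)$ is convolution with $\chi$, and

$$\lambda_h(G)=\sup_{\|v\|_{L^2(dr)}=1}\int(\chi*v)^2\,dG.$$

It follows that $\lambda_h(G)$ is monotone, homogeneous and subadditive in $G$, and is at most the total mass of $G$. For a probability distribution, the Rayleigh quotient at $1$ and the Hilbert–Schmidt norm give

$$\iint k_h(x-y)\,dG\,dG\le\lambda_h(G)\le\Big(\iint k_h(x-y)^2\,dG\,dG\Big)^{1/2}.\tag{19}$$

Also, $\psi_G=(k_h*\nu_G)/\lambda_h(G)\le1/\lambda_h(G)$.

*Proof of Theorem 1.* Expression (5) is the Kullback–Leibler divergence between the densities $\psi_{G,j}g$ and $\psi_{G,j}f/\int\psi_{G,j}\,dF$. Since $\psi_{G,j}>0$, they coincide exactly when $g=f$ a.e. By the spectral theorem, $\lambda_h(G)^{-j}T_G^j1$ converges in $L^2(G)$ to a positive multiple of $\psi_G$. The convergence is uniform because $\sup|T_Gu|\le\|u\|_{L^2(G)}$. ∎

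### 7.2. Proof of Theorem 4

Let $A$ now refer to the enlarged sample. Its entries lie in $[0,1]$, and the entry joining the two copies of $z$ equals $1$. Their total weight $W$ in $w^{(j)}$ therefore satisfies $W\ge2(N+2)^{-j-1}$. Similarly, the walk that alternates between $x_1$ and $x_2$ gives

$$w_1^{(j-1)}\ge k_h(x_1-x_2)^{j-1}(N+2)^{-j}.$$

On any compact set of parameters, the second sum in (6) is thus bounded away from zero, and it is at most $\sup K_h$. On such a set,

$$\mathcal J_j(\theta)=W\log f(z;\theta)+O(1),\qquad c\le W\le1,\tag{20}$$

uniformly in $z$ and $h\in H$.

*Class (M).* Let $\theta'$ be obtained from $\theta$ by doubling $\Sigma$. As $\|z\|\to\infty$, we have $f(z;\theta')/f(z;\theta)\to\infty$ uniformly over the given compact set. By (20), $\mathcal J_j(\theta')>\mathcal J_j(\theta)$ on that set once $\|z\|$ is large.

*Location models.* Let the compact set lie in $\{\|\theta\|\le B\}$. There are two cases.

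First suppose that $\rho(t+1)-\rho(t)$ is unbounded. Take $\|z\|=t+B+1$ and $\theta'=(B+1)z/\|z\|$. By (20),

$$\mathcal J_j(\theta')-\sup_{\|\theta\|\le B}\mathcal J_j(\theta)\ge c\,[\rho(t+1)-\rho(t)]-C,$$

which is positive for a suitable $t$.

Otherwise, $|\rho(t)-\rho(t')|\le C(|t-t'|+1)$. Then $K_h*f\le Cf$, because $K_h$ has all exponential moments. Take $\theta'=z/2$. Every point of the enlarged sample is at distance $\|z\|/2+O(1)$ from $\theta'$. The first term of (6) is therefore $-\rho(\|z\|/2)+O(1)$, and the second sum is at most $Ce^{-\rho(\|z\|/2)}$. Hence $\mathcal J_j(\theta')\ge-C$. Integrability of $f$ forces $\rho\to\infty$, so (20) gives $\sup_{\|\theta\|\le B}\mathcal J_j(\theta)\to-\infty$ as $\|z\|\to\infty$. ∎

### 7.3. Localization and proof of Theorem 5

Write $G^R$ for the restriction of $G$ to $\{\|x\|>R\}$. The following lemma is the main estimate.

**Lemma 1.** *Let $G$ be a probability distribution with $\lambda_h(G)-\lambda_h(G^R)\ge\Delta>0$. Then, for all $a\ge1$ and all $r$,*

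$$\log\psi_G(r)\le-a\,\frac{\|r\|-R}{h}+C_\Delta\,a^2e^{a^2/2},\tag{21}$$

*where $C_\Delta$ depends only on $\Delta$.*

*Proof.* By rescaling, take $h=1$. Write $k=k_1$, $\lambda=\lambda_1(G)\in[\Delta,1]$, $\psi=\psi_G$ and $d=\|r\|$. We build an exponent that grows with slope $a$, except near the places where $G$ has appreciable mass.

*Step 1: the exponent.* Put

$$\eta=\Delta e^{-a^2/2}/40,\qquad l=2a+\log(4/\Delta).$$

Call the shell $\{i\le\|y\|<i+1\}$, $i=0,1,\ldots$, *heavy* if its $G$-mass exceeds $\eta$. There are at most $1/\eta$ heavy shells. Let $Z$ be the union of $[0,R]$ and the intervals $[i-l,\,i+1+l]$ over the heavy shells. Define

$$\varphi(x)=a\cdot\mathrm{Leb}\big([0,\min(\|x\|,d)]\setminus Z\big).$$

This function is bounded and vanishes for $\|x\|\le R$. Moreover,

$$\varphi(r)\ge a\,[\,d-R-(2l+1)/\eta\,].\tag{22}$$

*Step 2: the error operator.* Let $U$ be the operator on $L^2(G)$ with the symmetric kernel

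$$U(x,y)=k(x-y)\big(e^{|\varphi(x)-\varphi(y)|}-1\big).$$

With $t=\big|\|x\|-\|y\|\big|$, we have

$$k(x-y)\,e^{|\varphi(x)-\varphi(y)|}\le e^{-t^2/2+at}=e^{a^2/2}e^{-(t-a)^2/2}.\tag{23}$$

If $y$ lies in a heavy shell, then $U(x,y)=0$ for $t\le l$. For $t>l$, we have $t\ge2$ and

$$U(x,y)\le e^{-t(t-2a)/2}\le e^{-(t-2a)}\le\Delta/4.$$

The heavy shells therefore contribute at most $\Delta/4$ to $\int U(x,y)\,G(dy)$.

For the other shells, regard $e^{-(t-a)^2/2}$ as a function of $\|y\|$. It is bounded by the sum of two translates of $e^{-u^2/2}$. For each translate, the suprema over consecutive unit intervals sum to at most its integral plus its total variation, which is $\sqrt{2\pi}+2<5$. These shells thus contribute at most $10\eta e^{a^2/2}=\Delta/4$. Schur's test now gives $\|U\|\le\Delta/2$.

*Step 3: the weighted eigenfunction.* Let $v=e^\varphi\psi$. By (3),

$$\lambda v(x)=\int k(x-y)\,e^{\varphi(x)-\varphi(y)}\,v(y)\,G(dy)\le\big((T_G+U)v\big)(x).\tag{24}$$

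Write $v=u+\psi1_{\{\|x\|\le R\}}$, where $u=v1_{\{\|x\|>R\}}$. Restrict (24) to $\{\|x\|>R\}$ and take $L^2(G)$ norms. Since $\lambda_1(G^R)\le\lambda-\Delta$, we get

$$\lambda\|u\|\le(\lambda-\Delta)\|u\|+\lambda\|\psi\|+\tfrac\Delta2\big(\|u\|+\|\psi\|\big).$$

Thus $\|u\|\le(2\lambda/\Delta+1)\|\psi\|$. Using $\|\psi\|\le1/\lambda$, we obtain $\|v\|\le4/\Delta$.

The equality in (24), together with (23), now gives

$$v(r)\le\lambda^{-1}e^{a^2/2}\|v\|\le4e^{a^2/2}/\Delta^2.$$

Combining this with (22) and $(2l+1)/\eta\le C_\Delta\,ae^{a^2/2}$ proves (21). ∎

Lemma 1 also gives a lower bound on the weight. Since $\nu_G(\|x\|>R')\le\sup_{\|x\|>R'}\psi_G(x)$, there is a radius $R'=R+C'_\Delta h$ with $\nu_G(\|x\|\le R')\ge1/2$. Hence

$$\psi_G(r)\ge\tfrac12\exp\{-(\|r\|+R')^2/2h^2\}.\tag{25}$$

*Proof of Theorem 5(a).* Suppose that (13) holds, and choose $R$ with $F(\|x\|>R)\le\delta/2$. By Section 7.1,

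$$\lambda_h(G)-\lambda_h(G^R)\ge(1-\epsilon)\lambda_h(F)-\delta/2-\epsilon\lambda_h(Q)\ge\delta/2.\tag{26}$$

When $\epsilon<\epsilon^*$, condition (13) holds for all $Q$, with $\delta=(1-\epsilon)\lambda_h(F)-\epsilon$. Apply Lemma 1 with $a^2=2\log d-4\log\log d$. The last term of (21) is $O(d/\log d)$, and the upper bound in (12) follows.

For the lower bound, put $z_i=ir/n$ and let $Q$ be uniform on $z_0,\ldots,z_{n-1}$. By (3) and $\lambda_h(G)\le1$,

$$\psi_G(z_{i+1})\ge(\epsilon/n)\,e^{-d^2/2n^2}\,\psi_G(z_i),\qquad0\le i<n.$$

By (25), $\psi_G(0)\ge c$ uniformly in $Q$. Therefore

$$\log\psi_G(r)\ge\log c-\frac{d^2}{2n}-n\log\frac n\epsilon.$$

The choice $n=\lceil d/\sqrt{2\log d}\,\rceil$ completes the proof. ∎

*Proof of Theorem 5(b).* Put $G_1=(1-\epsilon)F$, $\lambda=\lambda_h(G)$ and $\psi=\psi_G$. The assumption means that $\lambda_h(G_1)\le\epsilon$. Define

$$X=\epsilon\psi(z)\int k_h(y-z)\,\psi(y)\,G_1(dy)>0.$$

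Evaluating (3) at $z$ gives $X=(\lambda-\epsilon)\,\epsilon\psi(z)^2$, so $\lambda>\epsilon$. Multiplying (3) by $\psi$ and integrating against $G_1$ gives

$$X\ge\big(\lambda-\lambda_h(G_1)\big)\int\psi^2\,dG_1\ge(\lambda-\epsilon)\int\psi^2\,dG_1.$$

Hence $2\epsilon\psi(z)^2\ge\int\psi^2\,dG\ge1$, and $\nu_G(\{z\})\ge\epsilon\psi(z)\ge\sqrt{\epsilon/2}$. ∎

### 7.4. Compactness and proofs of Theorems 6 and 8

Call a sequence $(G_n,h_n)$ *localized* if $h_n$ stays in a compact subset of $(0,\infty)$ and, for all large $n$, the hypothesis of Lemma 1 holds with fixed $R$ and $\Delta$. We write $\lambda_n,\psi_n,\nu_n,\bar g_n,\mathcal J_n$ for the associated objects.

**Lemma 2.** *(i) Along a localized sequence, for every $a>0$ and all large $n$, both $\psi_n(r)$ and $\bar g_n(r)$ lie between $ce^{-C\|r\|^2}$ and $C_ae^{-a\|r\|}$.*

*(ii) A localized sequence has a subsequence along which $h_n\to h$, $\nu_n\to\nu$ weakly, and $\bar g_n\to\bar g\triangleq K_h*\nu$ uniformly. Along it, $\int u_n\,d\nu_n\to\int u\,d\nu$ whenever the continuous functions $u_n$ converge locally uniformly to $u$ and satisfy $|u_n(r)|\le Ce^{C\|r\|}$.*

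*(iii) If $G_n\to F$ weakly and $h_n\to h\in(0,\infty)$, then the sequence is localized. Moreover, $\lambda_n\to\lambda_h(F)$, $\psi_n\to\psi_F$ uniformly, and (ii) holds along the whole sequence with $\nu=\nu_F$.*

*Proof.* Part (i) follows from (21), (25) and (4), since $\Delta\le\lambda_n\le1$. It implies that the $\nu_n$ are tight and that every function $e^{C\|r\|}$ is uniformly integrable under them. The $\bar g_n$ are equi-Lipschitz and uniformly small at infinity. These facts give (ii).

For (iii), the lower bound in (19) gives $\liminf\lambda_n>0$. Also, $\lambda_{h_n}(G_n^R)\le G_n(\|x\|>R)$, which is uniformly small for large $R$. The sequence is therefore localized.

Take any subsequence as in (ii) along which $\lambda_n\to\lambda'$. Then $\psi_n$ converges uniformly to $\psi'=(k_h*\nu)/\lambda'$, and $\nu=\psi'F$. Thus $\psi'$ is a positive eigenfunction of $T_F$ with $\int\psi'\,dF=1$. It follows that $\psi'=\psi_F$ and $\lambda'=\lambda_h(F)$. The limit does not depend on the subsequence. ∎

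**Lemma 3.** *In class (E), consider a subsequence as in Lemma 2(ii) whose limit $\nu$ is non-degenerate. If $\mathcal J_n(\theta_n)$ is bounded below, then $\theta_n$ is bounded.*

*Proof.* Otherwise, pass to a subsequence with $\|\theta_n\|\to\infty$ and $\theta_n/\|\theta_n\|\to v$. Put $\bar t_n=\int t\,d\nu_n$, which converges to $\bar t=\int t\,d\nu$. The continuous function $v^T(t-\bar t)$ has $\nu$-mean zero and is not $\nu$-a.s. zero. It therefore exceeds a positive constant on some ball. For large $n$, we have $\theta_n^T(t-\bar t_n)\ge c\|\theta_n\|$ on that ball. By Lemma 2(i),

$$\mathcal J_n(\theta_n)=\int t_0\,d\nu_n-\log\int e^{t_0+\theta_n^T(t-\bar t_n)}\,\bar g_n\,dr\le C-c\|\theta_n\|,$$

which is a contradiction. ∎

*Proof of Theorem 6(a).* For a fixed $G$, the constant sequence is localized and $\nu_G$ is non-degenerate. By Lemma 3, the superlevel sets of $\mathcal J(\cdot;G)$ are bounded, and by Fatou's lemma they are closed. The objective is finite on the natural parameter space, so a maximizer exists. It is unique because, by Hölder's inequality, the objective is strictly concave where it is finite.

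Now take any sequence $Q_n$ satisfying (13). By (26), the corresponding sequence is localized. Pass to a subsequence as in Lemma 2(ii). Its limit satisfies $\nu\ge ce^{-C\|r\|^2}F$ and is therefore non-degenerate.

Fix $\theta_1$ with $f(\cdot;\theta_1)$ integrable. Lemma 2 gives $\mathcal J_n(\theta_1)\ge-C$, so Lemma 3 shows that the maximizers are bounded along the subsequence. Hence no sequence of maximizers can tend to infinity. ∎

*Proof of Theorem 6(b).* Write $f(r)=\exp(\alpha^Tr-b\|r\|^2)$ with $b\ge0$. Let $\epsilon<\epsilon^*$. Part (a) bounds $(\alpha,b)$, so it remains to bound $b$ away from zero.

Jensen's inequality gives

$$\log\int f\,\bar g_G\,dr\ge\int\bar g_G\log f\,dr=\int\log f\,d\nu_G-bph^2.$$

Thus $\mathcal J\le bph^2$ at every parameter.

Let $m_4=\int\|r\|^4\bar g_G\,dr$, which is bounded uniformly in $Q$ by Lemma 1. At $\alpha=0$, the inequalities $\log u\le u-1$ and $e^{-u}\le1-u+u^2/2$ give

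$$\mathcal J\ge bph^2-b^2m_4/2.$$

The maximum of $\mathcal J$ is therefore at least $p^2h^4/(2m_4)$, and the maximizer has $b\ge ph^2/(2m_4)$. Hence $\sigma^2=1/(2b)$ and $\mu=\alpha/(2b)$ stay in a compact set.

For the converse, let $\epsilon\ge\epsilon^*$ and let $Q$ be the point mass at $z$. Stationarity in $\mu$ reads

$$\int(x-\mu)\,d\nu_G=\tau\int(x-\mu)\,d\tilde\nu,\qquad\tau=\frac{\sigma^2}{\sigma^2+h^2},$$

where $\tilde\nu$ is the probability measure proportional to $\phi(x;\mu,(\sigma^2+h^2)I)\,\nu_G(dx)$. This reweighting decreases with $\|x-\mu\|$, so it cannot increase the mean of $\|x-\mu\|$. Consequently,

$$\Big\|\int(x-\mu)\,d\nu_G\Big\|\le\tau\int\|x-\mu\|\,d\nu_G.\tag{27}$$

Suppose that maximizers stay in a compact set as $\|z\|\to\infty$. Then $\tau$ is bounded away from $1$. Put $W=\epsilon\psi_G(z)$, which is at least $\sqrt{\epsilon/2}$ by the proof of Theorem 5(b). Since $\psi_G\le1/\epsilon$ and $F$ has a finite mean, (27) becomes $W\|z\|\le\tau W\|z\|+O(1)$. This is impossible. ∎

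*Proof of Theorem 8.* By Lemma 2(iii), $\lambda_h(G)$ is continuous in $h$. The Rayleigh quotient at the Perron weight shows that it is strictly increasing unless $G$ is a point mass.

By (19), $\lambda_h(F)\to1$ as $h\to\infty$. As $h\to0$, the same bounds give $\lambda_h(F)\to0$ if $F$ has no atoms. For $N$ distinct points, the kernel matrix tends to the identity, and $\lambda_h(F)\to1/N$.

(a) By Section 7.1,

$$(1-\epsilon)\lambda_h(F)\le\lambda_h(G)\le(1-\epsilon)\lambda_h(F)+\epsilon.$$

The left side exceeds $1/2$ for large $h$. The right side is below $1/2$ for small $h$; in the empirical case this uses $(M+1)/(N+M)<1/2$. Every bandwidth in (16) therefore lies in a compact subset of $(0,\infty)$ that does not depend on $Q$.

For such a bandwidth, $\lambda_h(G)\ge1/2$, while $\lambda_h(G^R)\le\epsilon+F(\|x\|>R)$. Taking $R$ large shows that every sequence of contaminated distributions, with its bandwidths, is localized. The resistance proofs for Theorem 6(a) and (b) used only this property, so they apply unchanged.

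(b) At an atomless $F$, the function $h\mapsto\lambda_h(F)$ increases strictly and continuously from $0$ to $1$. If $G_n\to F$ weakly, then $\lambda_h(G_n)\to\lambda_h(F)$ for every $h$. Hence $h_{1/2}(G_n)\to h_{1/2}(F)\in(0,\infty)$. ∎

The same argument proves the claim about $(\hat\mu,\hat\Sigma)$ in Section 5. Along a subsequence, the mean and covariance of $\nu_n$ converge to those of a measure $\nu\ge ce^{-C\|r\|^2}F$. When $F$ has a density, the covariance of $\nu$ is positive definite.

### 7.5. Proof of Theorem 2

We show that every sequence with $\mathcal J_n(\theta_n)\ge\mathcal J_n(\theta_0)$ converges to $\theta_0$. These superlevel sets then eventually lie in a compact neighborhood of $\theta_0$, up to labeling, which also proves existence.

By Lemma 2(iii), $\nu_n\to\nu=\nu_{F_0}$. Define

$$\ell_n=\frac{f(\cdot;\theta_n)}{\int f(r;\theta_n)\,\bar g_n(r)\,dr},\qquad\ell_0=\frac{f(\cdot;\theta_0)}{\int f(r;\theta_0)\,\bar g(r)\,dr}.$$

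Then $\mathcal J_n(\theta_n)=\int\log\ell_n\,d\nu_n$ and $\mathcal J_n(\theta_0)\to\int\log\ell_0\,d\nu$. By (4), $\nu$ has density $\ell_0\bar g$.

*Claim.* If, along a subsequence, $\ell_n\to\ell$ locally uniformly and $\log\ell_n(r)\le Ce^{C\|r\|}$, then $\ell=\ell_0$.

To prove the claim, apply Lemma 2(ii) to $\max(\log\ell_n,-B)$ and let $B\to\infty$. This gives $\int\log\ell\,d\nu\ge\int\log\ell_0\,d\nu$. Fatou's lemma gives $\int\ell\,\bar g\,dr\le1$. By Jensen's inequality,

$$0\le\int\log(\ell/\ell_0)\,d\nu\le\log\int\ell\,\bar g\,dr\le0.$$

Equality holds throughout, and so $\ell=\ell_0$.

In each class, we now extract from any subsequence a further one to which the claim applies.

*Class (E).* By Lemma 3, we may assume $\theta_n\to\theta$. The denominators of $\ell_n$ are bounded below, so we may assume that they converge in $(0,\infty]$. The claim shows that $f(\cdot;\theta)$ is proportional to $f(\cdot;\theta_0)$. Hence $\theta=\theta_0$.

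*Class (T).* The spatial gradient of $\log f$ is bounded and vanishes at infinity. If $\|\theta_n\|\to\infty$, then $f(r;\theta_n)/f(0;\theta_n)$ tends to $1$ locally uniformly and is at most $e^{C\|r\|}$. Lemma 2 gives $\ell_n\to1$, contradicting the claim. We may thus assume $\theta_n\to\theta$, and the claim gives $\theta=\theta_0$.

*Class (M).* Put $S_n=\Sigma_n^{-1}/2$, $\alpha_{i,n}=2S_n\mu_{i,n}$ and $q_{i,n}(r)=\alpha_{i,n}^Tr-r^TS_nr$. Then $\ell_n$ is a convex combination of the functions

$$e_{i,n}=\frac{e^{q_{i,n}}}{\int e^{q_{i,n}}\,\bar g_n\,dr}.$$

Let $b_n=\max(1,\|S_n\|^{1/2})$. For fixed $r$, consider the set of $y$ with $\|y\|\le1/b_n$ and $y^T\nabla q_{i,n}(r)\ge\|\nabla q_{i,n}(r)\|/(2b_n)$. It has volume at least $cb_n^{-p}$, and on it

$$q_{i,n}(r+y)\ge q_{i,n}(r)+\|S_n(r-\mu_{i,n})\|/b_n-1.$$

Restricting the denominator of $e_{i,n}$ to these points $r+y$, and using Lemma 2(i), yields

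$$\log e_{i,n}(r)\le C(1+\|r\|^2)+p\log b_n-\|S_n(r-\mu_{i,n})\|/b_n.\tag{28}$$

Suppose that $b_n\to\infty$. Let $v_n$ be a top unit eigenvector of $S_n$, and assume $v_n\to v$. Then

$$\|S_n(r-\mu_{i,n})\|/b_n\ge b_n|v_n^T(r-\mu_{i,n})|.$$

Consider the $L+1$ open unit balls centered at $0,5v,\ldots,5Lv$. For large $n$, each has $\nu_n$-mass at least $c$, and $\min_i|v_n^T(r-\mu_{i,n})|\ge1$ throughout at least one of them. By (28),

$$\mathcal J_n(\theta_n)\le C+p\log b_n-cb_n\to-\infty,$$

a contradiction.

We may therefore assume that $S_n\to S$ and that each $\alpha_{i,n}$ either converges or tends to infinity in norm. In the latter case, (28) shows that $e_{i,n}\to0$ locally uniformly. In the former case, the coefficient of $e^{q_{i,n}}$ in $\ell_n$ is bounded, and we may assume that it converges to some $c_i\ge0$. By (28), the claim applies and gives

$$\ell_0(r)=\sum_ic_i\exp(\alpha_i^Tr-r^TSr),$$

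where the sum is over the convergent indices.

Exponentials of polynomials with pairwise non-constant differences are linearly independent, even over polynomial coefficients. This follows by restricting to a generic line and comparing growth. Since $\ell_0$ has $L$ distinct terms, all $L$ indices must be convergent, and $(S,\alpha_i,c_i)$ must agree with the values for $\ell_0$ up to labeling. The mixture parameters are continuous functions of these quantities at that point. Hence $\theta_n\to\theta_0$. ∎

### 7.6. Proofs of Theorems 3 and 7

In all three classes, the first two $\theta$-derivatives of $\log f$ are continuous and $O(e^{C\|r\|})$, uniformly near $\theta_0$. The corresponding derivatives of $f$ have integrable envelopes there.

No non-trivial linear combination of the scores is constant. In class (M), this follows from the linear independence just stated, and in the other classes it is immediate. Since $\psi>0$, the matrix $D=\mathrm{Cov}_\nu(s)$ is invertible, where $\nu=\nu_{F_0}$.

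Let $G_n\to F_0$ weakly. By Lemma 2 and dominated convergence, for every sequence $\theta'_n\to\theta_0$,

$$\nabla^2\mathcal J_n(\theta_n')\to\nabla^2\mathcal J(\theta_0;F_0)=-D.$$

Put $\zeta_n=s-\int\psi_ns\,dF_0/\int\psi_n\,dF_0$. By (4), $\nabla\mathcal J_n(\theta_0)=\int\psi_n\zeta_n\,dG_n$, while $\int\psi_n\zeta_n\,dF_0=0$. Theorem 2 and Taylor's formula therefore give

$$\theta(G_n)-\theta_0=(D+o(1))^{-1}\int\psi_n\zeta_n\,d(G_n-F_0).\tag{29}$$

*Proof of Theorem 7.* Take $G_n=(1-\epsilon_n)F_0+\epsilon_nQ_n$ with $\epsilon_n\to0$ and arbitrary $Q_n$. By Lemma 2(i) and (iii), $\psi\zeta$ is bounded and $\psi_n\zeta_n\to\psi\zeta$ uniformly on $\mathbb R^p$. Thus (29) becomes

$$\theta(G_n)-\theta_0=\epsilon_n\Big(\int\mathrm{IF}\,dQ_n+o(1)\Big).$$

Since the $Q_n$ are arbitrary, this gives the upper bound in (14). Point masses give the lower bound. ∎

*Proof of Theorem 3.* The empirical distributions $G_N$ converge weakly to $F_0$ almost surely, so (29) holds almost surely. Let $\tilde s=(1,s^T)^T$. We first show that

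$$\sqrt N\int(\psi_N-\psi)\,\tilde s\,d(G_N-F_0)\xrightarrow{p}0.\tag{30}$$

By Fourier inversion, $\psi_N(r)=\int e^{i\xi^Tr}m_N(\xi)\,d\xi$, where

$$m_N(\xi)=\lambda_N^{-1}\,\phi(\xi;0,h_N^{-2}I)\int e^{-i\xi^Ty}\,\nu_N(dy).$$

Define $m$ from $\psi$ in the same way, and let $\omega(\xi)=e^{-h^2\|\xi\|^2/4}$. By Lemma 2(iii), almost surely $m_N\to m$ pointwise and $|m_N|\le C\omega$ for large $N$. Hence $\int|m_N-m|^2/\omega\,d\xi\to0$ almost surely.

Let $Y_N(\xi)=\sqrt N\int e^{i\xi^Tr}\,\tilde s(r)\,(G_N-F_0)(dr)$. Then $\mathbb E\|Y_N(\xi)\|^2\le\int\|\tilde s\|^2\,dF_0$ for every $\xi$. By the Cauchy–Schwarz inequality, the norm of the left side of (30) is at most

$$\Big(\int\|Y_N\|^2\,\omega\,d\xi\Big)^{1/2}\Big(\int\frac{|m_N-m|^2}{\omega}\,d\xi\Big)^{1/2}=O_p(1)\,o_p(1).$$

This proves (30).

The difference $\zeta_N-\zeta$ does not depend on $r$ and tends to zero almost surely. Therefore (29) and (30) give

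$$\sqrt N(\hat\theta-\theta_0)=D^{-1}\frac1{\sqrt N}\sum_{n=1}^N\psi(x_n)\zeta(x_n)+o_p(1),$$

and (9) follows from the central limit theorem.

Finally, let $h\to\infty$. By (19), $\psi\le1/\lambda_h(F_0)\to1$. Since $\int\psi\,dF_0=1$, we have $\psi\to1$ in $L^1(F_0)$. By dominated convergence, both $D$ and $V$ tend to the Fisher information. ∎
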